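\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\op}[1]{\textsf{#1}}
\newcommand{\fld}[1]{\mathit{#1}}
\newcommand{\nl}{\textsf{null}}
\newcommand{\qm}{q_{\max}}

\title{A Wait-free Queue with Logarithmic Step Complexity\\ and Linear Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic, linearizable, wait-free queue for $p$ processes, built from read, write and single-word CAS, in which every operation takes $O(\log p)$ steps in the worst case. This is optimal for these instructions. Assuming a garbage collector, the queue occupies $O(p+q)$ words whenever it holds $q$ items. In the same model, the bounded-space queue of Naderibeni and Ruppert takes $O(\log p\log(p+\qm))$ amortized steps and $O(p\qm+p^3\log p)$ words, where $\qm$ is the largest size of the queue. Our bounds also hold for stacks and double-ended queues. If a word can hold a constant number of items, addresses and operation counters, a variant with the same step complexity needs no garbage collector and uses $O(p+\qm)$ words.
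\end{abstract}

\section{Introduction}\label{sec:intro}

A sequential FIFO queue needs constant time per operation and constant space per item. This paper asks how much more is needed when $p$ asynchronous processes share the queue and synchronize using compare-and-swap (CAS). We require the queue to be \emph{linearizable}~\cite{HW90}, so each operation seems to happen at one instant during its execution. We also require it to be \emph{wait-free}, so a process that keeps taking steps finishes its operation whatever the others do.

The classic queue of Michael and Scott~\cite{MS96} and its descendants can spend $\Omega(p)$ steps per operation. Naderibeni and Ruppert~\cite{NR23} were the first to obtain a polylogarithmic bound. Their enqueues take $O(\log p)$ steps, and their dequeues take $O(\log^2p+\log q)$ steps on a queue of size $q$. That algorithm retains a record of every operation ever performed. They also bound its space, at the price of a larger, amortized step bound and $O(p)$ words per item. They ask for the true step complexity of queues.

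On the other side, some operation must take $\Omega(\log p)$ steps. This follows from the lower bound for the wake-up problem~\cite{Jay98,JTB19}: if the queue holds $1,\ldots,p$ and every process dequeues once, the process that receives $p$ knows that all the others have started. As for space, the items must be stored somewhere, and every wait-free queue built from read, write and CAS uses $\Omega(p)$ base objects~\cite{FHS06}.

We show that a single queue can have both $O(\log p)$ worst-case step complexity and linear space. In the following comparison, $q$ is the current size of the queue and $\qm$ is its largest size so far.

\begin{center}\small
\begin{tabular}{llll}
\hline
 & Steps per operation & Words of memory & Reclamation\\
\hline
\cite{NR23} & $O(\log^2p+\log q)$ worst case & unbounded & none\\
\cite{NR23} & $O(\log p\log(p+\qm))$ amortized & $O(p\qm+p^3\log p)$ & garbage collector\\
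Theorem~\ref{thm:main} & $O(\log p)$ worst case & $O(p+q)$ & garbage collector\\
Theorem~\ref{thm:nogc} & $O(\log p)$ worst case & $O(p+\qm)$ & built in (wider words)\\
\hline
\end{tabular}
\end{center}

Both of our theorems are proved for double-ended queues (deques), so they cover stacks too.

Except in Section~\ref{sec:nogc}, we work in the model of~\cite{NR23}. A word holds an item, a pointer or an integer of $O(\log p)$ bits. An object of $O(1)$ words can be allocated in $O(1)$ steps. A safe garbage collector, whose work is not counted, reclaims unreachable objects. Space is the number of words reachable from the static variables and the processes' local variables. The step bound also holds if memory is simply never reused. In Section~\ref{sec:nogc} the algorithm manages its own memory and all of that work is counted, but a word must hold a constant number of fields, including counters.

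The extra costs in~\cite{NR23} come from keeping a history at each vertex of a tree. A dequeue searches these histories, and a separate mechanism trims them. Our implementation also passes operations up a tree, but it keeps no history. A set of operations is a linked binary tree that is \emph{moved} from a vertex to its parent. Each vertex merges these trees in constant time, using a rule under which the increases in depth telescope to $O(\log p)$. The merging is done by sequential threads that processes execute cooperatively, so no process ever waits for another. Finally, processes act in groups of about $\log p$. A delayed group can hold on to only $O(\log p)$ words, which is a constant per process.

\section{Related Work}

\paragraph{Tree-Based Queues.}
Propagating operations up a static tree goes back to the universal construction of Afek, Dauber and Touitou~\cite{ADT95}, which is fast only with very large words. Jayanti and Petrovic~\cite{JP05} used such a tree for a queue with $O(\log p)$ steps and one dequeuer. Johnen, Khattabi and Milani~\cite{JKM22} allowed $k$ dequeuers, with $O(k\log p)$ steps per dequeue. The closest work to ours is~\cite{NR23}. From it we take the plan of linearizing whole batches at the root and computing each response from a position within a batch. Asbell and Ruppert~\cite{AR23} extended that approach to a wait-free deque with $O(\log^2p+\log q)$ amortized steps. These two papers give the best previous step bounds we know of for unrestricted queues, stacks and deques from CAS on words of reasonable size.

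\paragraph{Space-Efficient Queues.}
Aksenov et al.~\cite{AKKP} gave a lock-free queue of fixed capacity with $O(p)$ words of overhead, whose operations scan an array of $p$ descriptors. The queue of Nikolaev and Ravindran~\cite{NR22} is wait-free and has bounded memory, but also takes $\Omega(p)$ steps in the worst case.

\paragraph{Other Objects and Primitives.}
Chandra, Jayanti and Tan~\cite{CJT98} combined operations into trees to implement \emph{closed} objects, such as fetch\&add, in $O(\log^2p)$ steps. Queues are not closed. Ellen and Woelfel~\cite{EW13} implemented fetch\&increment in $O(\log p)$ steps. Dhulipala, Kripner and \v{Z}u\v{z}i\'c~\cite{DKZ26} recently showed that, with test-and-set in place of CAS, the step complexity of queues is $\Theta(p)$.

\paragraph{Techniques We Borrow.}
Having several processes execute one piece of sequential code is an idea of Turek, Shasha and Prakash~\cite{TSP92} and Barnes~\cite{Bar93}; see also~\cite{BBW22}. One thread serves a list of announced requests in flat combining~\cite{HIST10}. Our trees are a form of rope~\cite{BAP95}. The rule for merging them is an online version of Mehlhorn's bisection rule~\cite{Meh77}, which also underlies Powersort~\cite{MW18}. Telescoping depths are familiar from biased search trees~\cite{BST85}. We take trees apart as in a combining-tree barrier, where the last to arrive at a node continues upwards~\cite{YTL87}.

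\section{Queue Implementation}

We implement a deque, which has four \emph{kinds} of operation: \op{PushLeft}, \op{PushRight}, \op{PopLeft} and \op{PopRight}. A pop on an empty deque returns \nl. A queue uses only \op{PushRight} and \op{PopLeft}. Logarithms are to base 2, and $p\ge2$. Let
\[
g=\lceil\log p\rceil+1,\qquad m=\lceil p/g\rceil,\qquad P=mg\le 2p .
\]

\subsection{Overview}

We divide the processes into $m$ groups of at most $g$. Almost all of the work is done by \emph{threads}, which are sequential programs whose states are kept in shared memory. Each thread repeats a \emph{round} forever, and it advances only when someone executes instructions on its behalf. There are three types of thread.

Each group has an \emph{agent}. A process writes its request in its mailbox and then advances its agent until a response appears. The agent gathers the group's pending requests of one kind into a \emph{batch}.

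For each kind there is a static full binary tree of height $\lceil\log m\rceil$, with one leaf for each agent. Every internal vertex has a \emph{server}, which merges the batches coming from its children and offers the result to its parent.

The top vertices of the four trees have a common parent, the \emph{keeper}. It holds the contents of the deque and applies the merged batches to them. An agent gets its batch to the keeper by advancing the threads on the path from its leaf.

We need a representation of batches that supports four tasks.
\begin{itemize}
\item[(T1)] A server merges batches in $O(1)$ instructions.
\item[(T2)] The keeper adds or removes up to $P$ items in $O(\log p)$ instructions.
\item[(T3)] An agent finds the responses to its pops in $O(\log p)$ instructions, however long it has been delayed.
\item[(T4)] A delayed agent prevents the reclamation of only $O(\log p)$ words.
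\end{itemize}

\subsection{Linearization Ordering}\label{sec:order}

The keeper receives a sequence of operations of one kind at a time, and handles it by calling \op{Apply}. We linearize all of these operations at the last instruction of that call. Their order is the order of the sequence, except that a sequence of \op{PushLeft} operations is linearized in reverse. Let $L$ be the resulting ordering. The size $q$ at a given time is the size of the deque after the operations linearized by that time.

\subsection{Designing a Batch Representation}\label{sec:rep}

\paragraph{Ropes.}
We use \emph{vertex} for the static trees and \emph{node} for dynamically allocated records. A \emph{rope} consists of a full binary tree with positive integer weights on its leaves, and one more node $h$, its \emph{header}. Nodes have $\fld{left}$, $\fld{right}$ and $\fld{parent}$ pointers. The root of the tree is the left child of $h$, and $h.\fld{right}=h.\fld{parent}=\nl$. In every non-leaf node, $\fld{size}$ is the total weight of the \emph{left} subtree. Thus $h.\fld{size}$ is the weight of the rope. The height of a rope is the height of its tree. A rope with $n$ leaves has exactly $2n$ nodes. Each node counts as its own ancestor.

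A batch of $k$ pushes is a rope with $k$ leaves of weight 1 that store the items. A batch of $k$ pops is a rope with a single leaf of weight $k$. A rope represents the operations of its leaves, from left to right. In Figure~\ref{fig:rope}, \op{Single} makes a rope with one leaf. \op{Link} concatenates two ropes by turning the first header into an internal node.

\begin{figure}[t]\small
\begin{verbatim}
 1  SetLeft(x,y):   x.left := y;  y.parent := x
 2  SetRight(x,y):  x.right := y; y.parent := x

 3  Single(e,w)
 4     x := New(); h := New(); x.item := e; SetLeft(h,x); h.size := w
 5     return h

 6  Link(h1,h2)
 7     SetRight(h1,h2.left); SetLeft(h2,h1); h2.size := h1.size + h2.size
 8     return h2

 9  Close(t)                // make one rope of the pieces with labels below t
10     a := largest label in S below t; f := piece[a]; h := piece[min S]
11     if f != h:
12        SetRight(h.parent,h.left); SetLeft(h,f); h.size := W - start[a]
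13     h.parent := null; remove the labels below t from S
14     return h

15  Add(h)
16     W' := W + h.size; t := highest bit position where W and W' differ
17     if S has a label below t: h := Link(Close(t),h)
18     if S is not empty: SetRight(piece[min S],h)
19     piece[t] := h; start[t] := W' - h.size; insert t into S; W := W'

20  Flush()
21     h := Close(infinity); W := 0; return h
\end{verbatim}
\caption{Ropes and accumulators. Initially, $W=0$ and $S$ is empty.}\label{fig:rope}
\end{figure}

\paragraph{Accumulators.}
Repeated use of \op{Link} could produce a rope of linear height. For (T1), each server instead has an \emph{accumulator}. \op{Add} inserts a rope, and \op{Flush} returns the concatenation of all ropes inserted since the previous \op{Flush}.

The accumulator stores its total weight $W$ and a sequence of ropes, called \emph{pieces}. Their headers are chained by $\fld{right}$ pointers, with matching $\fld{parent}$ pointers. The pieces have decreasing integer \emph{labels}, and the set $S$ of labels is stored as a bit mask. For $t\in S$, $\fld{piece}[t]$ is the header of the piece labelled $t$, and $\fld{start}[t]$ is the total weight of the earlier pieces.

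\op{Add} finds the highest bit $t$ of $W$ that changes. It combines the new rope with all pieces labelled below $t$, and gives the result the label $t$. Those pieces are already chained together, so only $O(1)$ pointers change. Highest and lowest set bits can be looked up in a static table of size $O(p)$.

\paragraph{The Keeper.}
The keeper stores the contents of the deque as a sequence of leaves. Given a rope of pushes, \op{Apply} attaches its leaves at the appropriate end, keeping their left-to-right order. Given a rope of pops with header $h$, it detaches the $n=\min(h.\fld{size},q)$ leaves at the appropriate end as a \emph{reply rope}, again keeping their order. It then stores $n$ in $h.\fld{count}$ and the header of the reply rope in $h.\fld{reply}$. There is no reply rope if $n=0$. When this call ends, we say that the rope of pops and its reply rope are \emph{delivered}. The keeper never accesses them again.

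We now describe how to do this within the budget of (T2). Let
\[
H=g+2\log P+4\lceil\log m\rceil=O(\log p).
\]
We shall see that the ropes reaching the keeper have height at most $H$. A \emph{chunk} is a rope whose tree is an AVL tree, called the \emph{crown}, with each external node replaced by a subtree of height at most $H$, called a \emph{part}. Internal nodes of the crown store their AVL heights, which distinguishes them from the nodes of parts. An incoming rope of pushes is a chunk with one part.

We use the following standard facts~\cite[Section~6.2.3]{Knu98}. AVL trees with at most $n$ nodes have height $O(\log n)$ and support three operations in $O(\log n)$ worst-case time, without allocating nodes:
\begin{itemize}
\item[(i)] replace an external node by a given node with two external children, and rebalance;
\item[(ii)] join two trees, using a given spare node that goes between them in symmetric order;
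\item[(iii)] split a tree at an internal node $y$ into the trees before and after $y$, detaching $y$.
\end{itemize}
These operations preserve the order of the external nodes. They can maintain parent pointers and the weights of left subtrees within the same time bound.

To \emph{join} two chunks, apply (ii) to their crowns with one of the two headers as the spare node.

To \emph{cut} a chunk between its $k$th and $(k+1)$th leaves, use the $\fld{size}$ fields to descend to the lowest common ancestor $y$ of these leaves. If $y$ lies in a part $Z$, first move it into the crown as follows. Take the proper ancestors of $y$ in $Z$ that have $y$ in their right subtrees. Chain them by $\fld{right}$ pointers, in top-down order, and end the chain with $y.\fld{left}$. With their left subtrees, they form a tree $Z_1$. Symmetrically, the other proper ancestors in $Z$ and $y.\fld{right}$ form a tree $Z_2$. The $\fld{size}$ of each node on the chain of $Z_2$ drops by the number of its former leaves that precede the cut, which is known from the descent. No leaf gains an ancestor, so $Z_1$ and $Z_2$ have height at most $H$. Use (i) to replace $Z$ by $y$, with the parts $Z_1$ and $Z_2$ as its children. Once $y$ is in the crown, apply (iii). The old header and $y$ become the headers of the two resulting chunks.

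The keeper maintains a doubly-linked list of chunks, linked through their headers. An incoming rope of pushes is joined to the chunk at the appropriate end if that chunk exists and has fewer than $P$ leaves. Otherwise it becomes a new chunk at that end. For a rope of pops, the keeper removes chunks from the appropriate end until it has enough leaves or the list is empty. If the last chunk it needs is too large, it cuts that chunk and leaves the remainder in the list. It combines the removed chunks using \op{Link}.

\subsection{Details of the Implementation}

\paragraph{Cells.}
Every mutable shared variable, including every field of a node, is a \emph{cell} that holds a value of $O(1)$ words. $\op{Load}(x)$ returns the value of cell $x$ and a \emph{stamp}. $\op{Replace}(x,\sigma,v)$ stores $v$ in $x$ if no \op{Replace} on $x$ has succeeded since the \op{Load} that returned $\sigma$. Otherwise $\sigma$ is \emph{outdated} and nothing happens. \op{Replace} does not report whether it succeeded.

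A cell is implemented as a pointer to an immutable \emph{box} that contains its value, and this pointer serves as the stamp. \op{Replace} allocates a new box and performs one CAS. A reachable box is never reused, so both operations are atomic and take $O(1)$ steps. In the code, reading a cell means a \op{Load}. Assigning to a cell means a \op{Load} followed by a \op{Replace}, which acts as a write provided that nobody else changes the cell in between. \op{New} allocates a node whose fields are all \nl. $\op{Free}(x)$ assigns \nl\ to every field of $x$. A node is \emph{live} from its allocation until a \op{Free} on it finishes.

\paragraph{Threads.}
The state of a thread $T$ is a program counter and $O(1)$ registers, stored in the cell $\fld{state}[T]$. Each thread also has $O(\log p)$ private cells for arrays and stacks. An \emph{instruction} is a \op{Load}, a \op{Replace}, a \op{New} or a constant-time local computation. Stamps are kept only in registers and local variables.

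\begin{figure}[p]\small
\begin{verbatim}
22  Operation(kind,e)                               // executed by process i
23     mail[i] := request(kind,e)
24     while mail[i] holds a request: Tick(agent of i's group)
25     return the response in mail[i]

26  Tick(T)
27     (s,stamp) := Load(state[T])
28     execute the next instruction of s, obtaining the state s'
29     Replace(state[T],stamp,s')

30  Run(T): call Tick(T) 2K(T)+1 times

31  Round of server v
32     for each child c of v:
33        h := out[c]; if h != null: { out[c] := null; Add(h) }
34     if out[v] = null and W > 0: out[v] := Flush()

35  Round of the keeper
36     for each kind, with c the top vertex of its tree:
37        h := out[c]; if h != null: { out[c] := null; Apply(kind,h) }

38  Round of an agent
39     for each kind:
40        read the group's mailboxes and collect the requests of this kind
41        if there are any: perform them by PushBatch or PopBatch,
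42                          then write the responses in their mailboxes

43  Propagate(kind,h)
44     v := this agent's leaf in the tree for kind
45     out[v] := h; v := parent(v); Run(v)
46     while v is not the keeper:
47        u := parent(v); Run(u); Run(v); Run(u); v := u

48  PushBatch(kind,e[1..k])
49     h := Single(e[1],1); for j := 2..k: h := Link(h,Single(e[j],1))
50     Propagate(kind,h)

51  PopBatch(kind,k)
52     h := Single(null,k); mine := h.left; Propagate(kind,h)
53     x := mine; r := 0
54     while x.parent != null:
55        y := x.parent; if x = y.right: { r := r + y.size }; x := y
56     d := max(0, min(k, x.count - r))
57     if d > 0: found[1..d] := leaves r+1..r+d of the rope x.reply
58     for j := 1..k: res[j] := (j <= d ? found[j].item : null)
59     for j := 1..d: Release(found[j])
60     Release(mine); return res[1..k]

61  Release(x)
62     repeat
63        y := x.parent; last := (y != null)
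64        if y != null and y.right != null:
65           z := (x = y.left ? y.right : y.left)
66           (f,stamp) := Load(y.flag)
67           if f = null: Replace(y.flag,stamp,z)
68           last := (y.flag = x)
69        Free(x); x := y
70     until not last
\end{verbatim}
\caption{Deque implementation. The cells $\fld{mail}[i]$ and $\fld{out}[v]$ are initially \nl.}\label{fig:main}
\end{figure}

Figure~\ref{fig:main} gives the remaining code. $\op{Tick}(T)$ tries to advance $T$ by one instruction. Processes tick agents, and agents tick servers and the keeper. For a server or the keeper, $K(T)$ is the bound on the length of a round given by Lemma~\ref{lem:orderly}. It is $O(1)$ for a server and $O(\log p)$ for the keeper. A vertex $v$ hands a rope to its parent through the cell $\fld{out}[v]$.

\op{PopBatch} handles (T3). The agent climbs from its leaf to the header, adding up the weight $r$ to the left of that leaf. Its responses are then at positions $r+1,r+2,\ldots$ of the reply rope. Positions on line 57 are counted from the left for \op{PopLeft} and from the right for \op{PopRight}. That line is a depth-first search. It computes the range of positions under each child from the parent's $\fld{size}$, and enters the child only if this range contains a wanted position.

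\op{Release} handles (T4). It frees a leaf and moves upwards. The first call to arrive at an internal node stops there, and the second frees the node and continues.

\section{Proof of Correctness}

Section~\ref{sec:basic} shows that threads can be treated as if they ran on their own, and analyzes the sequential data structures. Section~\ref{sec:prop} shows that batches reach the keeper. Section~\ref{sec:release} deals with concurrent access to delivered ropes, and Section~\ref{sec:lin} proves linearizability.

\subsection{Basic Properties}\label{sec:basic}

Consider a set $\mathcal T$ of threads and some other programs, called \emph{drivers}, that tick them. Assume that the state cells of $\mathcal T$ are accessed only by lines 27 and 29 of these calls.

\begin{lemma}\label{lem:sim}
From any execution, one can delete steps inside the calls that tick threads of $\mathcal T$ so as to obtain an execution in which these threads run on their own, alongside the drivers. Every remaining instruction has the same result, and every cell other than the state cells of $\mathcal T$ changes at the same times and in the same way. While a driver performs $k+1$ complete calls to $\op{Tick}(T)$, the thread $T$ performs at least $k$ instructions of the new execution.
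\end{lemma}
\begin{proof}
Fix $T\in\mathcal T$. Let $s_0,s_1,\ldots$ be the successive values of $\fld{state}[T]$, and let $t_j$ be the time when $s_j$ is stored. A \emph{$j$-tick} is a call to $\op{Tick}(T)$ that loads the $j$th of these values. All $j$-ticks execute the same instruction $I_j$, with the same arguments, after $t_j$. Only a $j$-tick can store $s_{j+1}$.

Delete lines 27 and 29, and keep at most one execution of each $I_j$. If $I_j$ is a \op{Replace}, keep its earliest execution. Otherwise keep the execution by the $j$-tick that stores $s_{j+1}$, if there is one. The kept execution is after $t_j$ and, if $t_{j+1}$ exists, before $t_{j+1}$. Moreover, $s_{j+1}$ is the state that follows from $s_j$ and the result of the kept execution. For a \op{Replace}, this holds because it has no result.

The deleted executions have no effect. A \op{Load} changes nothing. A node created by a deleted \op{New} is never made known to anyone else. After the earliest execution of a \op{Replace}, its stamp is outdated whether or not it succeeded, so all later executions fail.

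Finally, line 29 either succeeds or finds that the state has been replaced since line 27. So every complete call contains some $t_j$. Hence $k+1$ successive calls span at least $k$ of the intervals $[t_j,t_{j+1}]$.
\end{proof}

We apply Lemma~\ref{lem:sim} twice. First let $\mathcal T$ be the agents. An agent's own calls to \op{Tick} are just part of its program, consisting of $O(1)$ instructions each. In the resulting execution, let $\mathcal T$ be the servers and the keeper. From now on we reason about the final execution, in which all threads run on their own.

\begin{lemma}\label{lem:acc}
\op{Add} and \op{Flush} take $O(1)$ instructions. Suppose ropes $R_1,\ldots,R_n$ with weights $w_1,\ldots,w_n$ are added to an empty accumulator, and let $W=\sum_iw_i$. Then \op{Flush} returns a rope that consists of exactly their nodes and has their leaves in order. The tree of $R_i$ is a subtree whose root has depth at most $2\log(W/w_i)+4$.
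\end{lemma}
\begin{proof}
The routines have no loops. We first check that every label is the position of a 1 in the current weight. When \op{Add} increases the weight, bit $t$ changes from 0 to 1 and the higher bits do not change. So $t$ is not yet a label, the larger labels remain valid, and the smaller ones are removed. In particular, the labels remain in decreasing order.

When \op{Close} is called, the headers of the selected pieces form a path of $\fld{right}$ pointers. Each has the tree of its piece as its left subtree and the weight of that tree as its $\fld{size}$. If there are several pieces, line 12 replaces the last header on the path by its tree, and reuses that header for the whole rope. So \op{Close} returns a correct rope with the same nodes and the same order of leaves. Lines 18--19 restore the chain of pieces and the $\fld{start}$ array. If the selected labels are $u_1>\cdots>u_k$, then \op{Close} puts the root of the $j$th piece at depth at most
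\begin{equation}\label{eq:close}
j\le u_1-u_j+1 .
\end{equation}

Let $t_0$ be the label computed when $R_i$ is added. Adding $w_i$ changes no bit above $t_0$, so $w_i<2^{t_0+1}$. We claim that while $R_i$ lies in a piece labelled $u$, its root has depth at most $2(u-t_0)+1$ in that piece. Initially $u=t_0$ and the depth is at most 1. Suppose a later \op{Add} absorbs this piece into one labelled $t$. Then $t>u_1\ge u$. By (\ref{eq:close}), the \op{Close} and the \op{Link} increase the depth by at most $u_1-u+2\le t-u+1\le2(t-u)$. This proves the claim.

\op{Flush} increases the depth by at most $u_1-u+1$, where $u_1$ is now the largest label. The total is at most $2(u_1-t_0)+2$. The lemma follows because $u_1\le\log W$ and $t_0>\log w_i-1$.
\end{proof}

\begin{lemma}\label{lem:keeper}
Suppose every rope passed to \op{Apply} has weight at most $P$ and height at most $H$. Then \op{Apply} takes $O(\log p)$ instructions, and every reply rope has height $O(\log p)$. When \op{Apply} ends, each node it was given, and each node that was in a chunk, is in a chunk or a delivered rope.
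\end{lemma}
\begin{proof}
We show that every chunk has at most $2P$ leaves, and that every chunk not at an end of the list has at least $P$. A join adds at most $P$ leaves to a chunk that has fewer than $P$. A chunk stops being at an end only when a new chunk is placed next to it, and then it has at least $P$ leaves. Pops shrink or delete only chunks at an end. So both properties are preserved.

It follows that a rope of pops needs at most two chunks: if the list has three or more, the second alone has at least $P$ leaves. Hence \op{Apply} performs $O(1)$ joins, cuts, links and list updates. A crown has fewer than $2P$ internal nodes, so a chunk has height $H+O(\log P)=O(\log p)$, and a join or cut takes $O(\log p)$ instructions. A reply rope is a chunk or the link of two chunks. Joins, cuts and links neither allocate nor discard nodes.
\end{proof}

\subsection{Propagating Operations to the Root}\label{sec:prop}

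A batch is \emph{applied} when an \op{Apply} on a rope containing it has ended. Call a finite execution \emph{orderly} if, whenever a call to \op{Propagate} returns in it, that call's batch has been applied.

\begin{lemma}\label{lem:orderly}
In an orderly execution, the following hold.
\begin{itemize}
\item[(a)] Assignments to mailboxes, to $\fld{out}$ cells and to nodes outside delivered ropes act as writes. No batch is lost or duplicated.
\item[(b)] Every accumulator has weight at most $P$. Every rope passed to \op{Apply} has weight at most $P$ and height at most $H$.
\item[(c)] A server's round has $O(1)$ instructions, and the keeper's round has $O(\log p)$. A whole round of $T$ takes place within every complete call to $\op{Run}(T)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) A process assigns to its mailbox only when it holds no request, and the agent does so only when it holds one. Similarly, $\fld{out}[v]$ is assigned from below only when it is \nl, and by the parent only when it is not. A server tests this on line 34. For an agent it holds because its previous batch has been applied. So assignments to these cells never overlap, and each rope placed in an $\fld{out}$ cell stays there until the parent takes it.

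A server does not access a rope after handing it on. An agent does so only after \op{Propagate} returns, and then it follows pointers only within delivered ropes. So every other node is accessed only by the one thread that currently holds it.

(b) Each agent has at most one unapplied batch, of weight at most $g$. This gives the weight bounds. We show by induction that a rope of weight $W$ written to $\fld{out}[v]$, where $v$ has height $j$, has height at most $g+2\log W+4j$. An agent's rope has height less than $g$. For a server, Lemma~\ref{lem:acc} shows that a leaf from an added rope of weight $w$ ends at depth at most
\[
\bigl(2\log(W/w)+4\bigr)+\bigl(g+2\log w+4(j-1)\bigr)=g+2\log W+4j .
\]
Taking $W\le P$ and $j\le\lceil\log m\rceil$ gives the bound $H$.

(c) The lengths of rounds follow from (b) and Lemmas~\ref{lem:acc} and~\ref{lem:keeper}. These bounds do not depend on how often threads are ticked, and we take them as the definition of $K(T)$. By Lemma~\ref{lem:sim}, $T$ performs at least $2K(T)$ consecutive instructions during $\op{Run}(T)$. These include a whole round.
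\end{proof}

\begin{lemma}\label{lem:prop}
Every finite execution is orderly.
\end{lemma}
\begin{proof}
Suppose not, and consider the first call to \op{Propagate} that returns before its batch $B$ is applied. Lemma~\ref{lem:orderly} holds up to that return. We show that each time this call reaches line 46, thread $v$ has finished an \op{Add} or \op{Apply} on a rope containing $B$. When $v$ is the keeper, this is a contradiction.

The claim holds the first time, because the leaf's parent performs a whole round after $B$ is written to the leaf's $\fld{out}$ cell.

Assume it holds for a server $v$ with parent $u$. Let $\omega$ be the first write by $v$ to $\fld{out}[v]$ after it added $B$. The rope written by $\omega$ contains $B$. Suppose $\omega$ has not occurred by the end of $\op{Run}(v)$ on line 47. Then $v$ does not write to $\fld{out}[v]$ during the first two calls on that line. The whole round of $u$ in the first call leaves $\fld{out}[v]=\nl$. So the whole round of $v$ in the second call finds $\fld{out}[v]=\nl$ and $W>0$, and performs $\omega$, contrary to our supposition.

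Thus the whole round of $u$ in the third call begins after $\omega$. Either this round or an earlier one takes the rope and finishes adding or applying it.
\end{proof}

\subsection{Correctness of \op{PopBatch} and \op{Release}}\label{sec:release}

Each leaf of a delivered rope of pops \emph{belongs} to the \op{PopBatch} that created it. Suppose this leaf has weight $k$ and the leaves to its left have total weight $r$. Then the leaves at positions $r+1,\ldots,r+k$ of the reply rope, as far as they exist, also belong to that call. So each leaf of a delivered rope belongs to exactly one call. A \op{Release} \emph{visits} a node $x$ when it starts an iteration of its loop with $x$.

\begin{lemma}\label{lem:release}
The following hold for delivered ropes.
\begin{itemize}
\item[(a)] Each node is visited at most once, and only after all its children have been visited.
\item[(b)] Once a node has been visited, only its visitor accesses it, except for a read on line 68.
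\item[(c)] \op{PopBatch} finds and releases exactly the leaves that belong to it.
\item[(d)] Every live node is an ancestor of a leaf whose \op{Release} has not finished.
\end{itemize}
\end{lemma}
\begin{proof}
We prove (a)--(c) together, by induction on the length of the execution. Apart from $\fld{flag}$, the fields of a delivered node change only when its visitor frees it.

Lines 53--58 access only ancestors of the caller's leaves. The caller has not yet released any of these leaves, so by (a) and (c) none of these ancestors has been visited. The caller therefore sees the values they had on delivery. By the definition of $\fld{size}$, it computes the correct $r$ and finds the correct leaves. This gives (c), and (a) and (b) for leaves.

Now let $y$ be a node with two children. Say that the visitor of a child \emph{arrives} at $y$ when it loads a non-\nl\ value on line 66 or executes the \op{Replace} on line 67. Before the first arrival, $y$ is unvisited and $y.\fld{flag}$ has not been changed from \nl. So the first arrival is a successful \op{Replace}. Let it be by the visitor of child $x$, and let $z$ be the other child. Then $y.\fld{flag}=z$. If the visitor of $z$ also executes a \op{Replace}, its stamp is outdated. Hence the flag remains $z$ until $y$ is freed, after which it is \nl.

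The visitor of $x$ therefore does not read $x$ on line 68, and it stops. So only the visitor of $z$ can visit $y$. That visitor arrives second, reads $z$ on line 68 and goes on to $y$. By then, the only access to $y$ that the visitor of $x$ can have left is line 68. This proves (a) and (b) for $y$. A header has one child, and it is visited only by the visitor of that child, which always goes on to it. So (a) and (b) hold for headers too.

For (d), suppose the calls to \op{Release} on all leaves below $y$ have finished. By induction on height, each child of $y$ was visited by one of them. By the argument above, one of them also visited $y$, and so freed it.
\end{proof}

\subsection{Linearizability}\label{sec:lin}

\begin{theorem}\label{thm:lin}
The implementation is a linearizable deque.
\end{theorem}
\begin{proof}
An agent overwrites the requests it has collected before it next reads the mailboxes. So each operation is in at most one batch and, by Lemma~\ref{lem:orderly}(a), appears at most once in $L$. Its batch is formed after it is invoked. By Lemma~\ref{lem:prop}, the batch is applied before the response is written. Thus $L$ contains every completed operation, and each linearization point lies within its operation's interval.

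We show by induction that, after each \op{Apply}, the keeper's leaves hold the contents of the deque in the sequential execution $L$. Attaching a sequence on the right has the effect of pushing its items there in order. Attaching it on the left has the effect of pushing them there in reverse order. Both agree with Section~\ref{sec:order}.

A sequence of $w$ pops at one end removes the $n=\min(w,q)$ items at that end, as \op{Apply} does. In $L$, the $j$th of these pops returns the $j$th item from that end if $j\le n$, and \nl\ otherwise. By Lemma~\ref{lem:release}, line 58 computes exactly these responses.
\end{proof}

\section{Analysis}

We first bound the part of the delivered ropes that one agent deals with. This is used for both time and space.

\begin{lemma}\label{lem:anc}
The leaves that belong to one \op{PopBatch} have $O(\log p)$ ancestors in total.
\end{lemma}
\begin{proof}
Both ropes have height $O(\log p)$, by Lemmas~\ref{lem:keeper} and~\ref{lem:orderly}. The call has one leaf in the rope of pops and $d\le g$ consecutive leaves in the reply rope. The first and last of these $d$ leaves have $O(\log p)$ ancestors. Any other ancestor in the reply rope has all of its leaves among the $d$. Such nodes form disjoint full binary trees with at most $d$ leaves in total, so there are at most $2d$ of them.
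\end{proof}

\begin{lemma}\label{lem:time}
Every operation takes $O(\log p)$ steps.
\end{lemma}
\begin{proof}
\op{Propagate} calls \op{Run} on servers $O(\log p)$ times, at a cost of $O(1)$ instructions each. It calls \op{Run} on the keeper at most twice, at a cost of $O(\log p)$ each. Handling the mailboxes and building a batch take $O(g)$ instructions. After \op{Propagate}, a \op{PopBatch} spends $O(1)$ instructions per response and per ancestor of its leaves. This includes its calls to \op{Release}, by Lemma~\ref{lem:release}(a). By Lemma~\ref{lem:anc}, an agent's round therefore has at most $K=O(\log p)$ instructions, counting those inside its calls to \op{Tick}.

Suppose a process has written its request and then ticked its agent $2K+1$ times. By Lemma~\ref{lem:sim}, the agent has performed a whole round since the request was written, so the request has been answered. Each iteration of line 24 takes $O(1)$ steps.
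\end{proof}

\begin{lemma}\label{lem:live}
At all times there are at most $2q+O(p)$ live nodes.
\end{lemma}
\begin{proof}
Only agents allocate nodes. By Lemmas~\ref{lem:acc} and~\ref{lem:keeper}, a live node either was allocated for a batch that is not yet applied, or was in a chunk when the latest \op{Apply} ended, or is in a delivered rope.

There are at most $2g$ nodes of the first type per agent. There are exactly $2q$ of the second type. By Lemma~\ref{lem:release}(d), each node of the third type is an ancestor of a leaf that belongs to an unfinished \op{PopBatch}. There are at most $m$ such calls, so Lemma~\ref{lem:anc} bounds the number of these nodes by $O(m\log p)=O(p)$.
\end{proof}

\begin{theorem}\label{thm:main}
There is a deterministic, linearizable, wait-free deque for $p$ processes, built from read, write and single-word CAS, in which every operation takes $O(\log p)$ steps in the worst case. In the garbage-collected model of Section~\ref{sec:intro}, it occupies $O(p+q)$ words whenever it holds $q$ items. The same holds for queues and stacks.
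\end{theorem}
\begin{proof}
By Theorem~\ref{thm:lin} and Lemma~\ref{lem:time}, only the space bound remains. Here we must consider the real execution, since a delayed process may hold an old thread state.

Call the static variables, the local variables of processes and the live nodes \emph{anchors}. The static variables are the mailboxes, the lookup table, the static trees and $O(\log p)$ cells for each of $O(m)$ threads. Each process has $O(1)$ local variables. So, by Lemma~\ref{lem:live}, the anchors occupy $O(p+q)$ words. It suffices to show that a word of an anchor leads to only $O(1)$ words without passing through another anchor.

A node that is not live has either been freed or was allocated by an execution of \op{New} deleted in Lemma~\ref{lem:sim}. In both cases it leads only to $O(1)$ boxes containing \nl. A box has $O(1)$ words, and it points to another box only if it contains a stamp. An agent's state may contain stamps of ordinary cells and of the state cells of servers and the keeper. The states of servers and the keeper contain only stamps of ordinary cells. Ordinary cells contain no stamps. So a chain of boxes has length at most three, and the claim follows.
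\end{proof}

\section{Bounding Space without a Garbage Collector}\label{sec:nogc}

In this section, memory is a plain array of words, with no allocator and no collector. The static variables occupy its first $O(p)$ words. The rest is initially zero and is divided into node-sized \emph{slots}, numbered from 1. We assume that a word can hold a constant number of fields. Each field is an item, an address or a counter of $O(\log(pN))$ bits, where $N$ bounds the number of operations in the execution.

\paragraph{Cells and Stocks.}
A cell is now one word containing a value and a modification counter, as in~\cite{MS96}. The all-zero word represents \nl. The stamp is the counter. \op{Replace} reads the word and, if the counter equals the stamp, attempts one CAS that stores the new value and increments the counter. Counters are not reset when a slot is reused, so an outdated stamp remains outdated. No counter exceeds the number of steps in the execution.

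Each agent keeps a private stack of free slots, called its \emph{stock}. It starts with two slots. \op{New} is now an ordinary routine that takes a slot from the stock. \op{Free} clears the node as before and then puts its slot on the stock of the agent that freed it. Lemma~\ref{lem:sim} still holds with the same proof, since a late \op{Load} or \op{Replace} on a reused slot has no effect. It remains to check that the threads themselves are not misled by reuse.

\begin{lemma}\label{lem:reuse}
Regard each call to \op{New} as creating a distinct node. Then every read of a node and every comparison of addresses has the same outcome as if slots were never reused, except possibly the read on line 68. The test on that line also has the same outcome.
\end{lemma}
\begin{proof}
We use induction on the length of the execution. By Lemma~\ref{lem:release}(b) and the proof of Lemma~\ref{lem:orderly}(a), threads access only live nodes, except on line 68. Distinct nodes that are live at the same time have distinct addresses. Servers and the keeper compare only live nodes. Lines 55 and 65 compare a node with itself or its sibling, and both were live when their rope was delivered. The same applies to a non-\nl\ flag on line 68 if the slot of $y$ has not been reused.

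Suppose that slot has been reused when the visitor of $x$ executes line 68. The value read is \nl\ or the address of a node $z'$ in another delivered rope $R'$. This rope was delivered after $y$ was freed and before the read. The node $x$ is live throughout that interval, since it is freed only on line 69. So $x$ and $z'$ were both live when $R'$ was delivered, and their addresses differ. The test fails, just as it would without reuse.
\end{proof}

\paragraph{The Pool.}
Agents that mostly pop will accumulate slots needed by agents that mostly push. To move slots between them, we use a second copy of the data structure, called the \emph{pool}. It has its own trees, servers and keeper, but the same agents and stocks.

A \emph{deposit} is a \op{PushBatch} of $g$ dummy items on the right of the pool. It takes exactly $2g$ slots from the agent's stock.

A \emph{withdrawal} is a \op{PopBatch} of $g$ pops on the left of the pool, in which every pop that finds the pool empty is granted an unused slot. For this purpose the pool's keeper stores the number $\fld{top}$ of slots handed out so far, which is initially $2m$. When it applies a rope of pops $h$ and has only $n<h.\fld{size}$ items for it, it copies $\fld{top}$ into $h.\fld{base}$ and increases $\fld{top}$ by $h.\fld{size}-n$. The pop at position $j>n$ is granted slot $h.\fld{base}+j-n$. The agent reads $h.\fld{base}$ on line 56 and adds its granted slots to its stock.

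Before each batch on the main deque, an agent \emph{restocks}. It makes withdrawals while its stock has fewer than $2g+2$ slots. It then makes deposits while its stock has at least $4g+2$.

\begin{lemma}\label{lem:stock}
\op{New} never finds a stock empty. A stock always has $O(g)$ slots, and restocking takes $O(\log p)$ instructions.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:anc}, there is a constant $c$ such that a \op{PopBatch} frees at most $cg$ nodes. A withdrawal that receives $d$ items allocates two nodes, frees at least its own $d+1$ leaves, and is granted $g-d$ slots. Its net gain is therefore at least $g-1\ge g/2$ and at most $(c+1)g$.

We show by induction that a stock has between 2 and $(c+4)g+2$ slots whenever restocking begins. This is true initially. Given these bounds, each withdrawal has the two slots it needs, and at most four withdrawals are made. They leave at most $(c+4)g+2$ slots, so $O(1)$ deposits follow. The stock then has at least $2g+2$ slots and fewer than $4g+2$. The batch on the main deque takes at most $2g$ slots and returns at most $cg$, which restores the bounds. Each deposit or withdrawal takes $O(\log p)$ instructions, as in Lemma~\ref{lem:time}.
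\end{proof}

\begin{theorem}\label{thm:nogc}
Suppose a word holds a constant number of items, addresses and $O(\log(pN))$-bit counters, where $N$ bounds the number of operations. Then there is a deterministic, linearizable, wait-free deque from read, write and single-word CAS that uses no allocator or garbage collector, takes $O(\log p)$ steps per operation in the worst case, and accesses only the first $O(p+\qm)$ words of memory. The value of $\qm$ need not be known in advance.
\end{theorem}
\begin{proof}
In each of the two copies, an agent has at most one unapplied batch, of weight at most $g$. So, by Lemmas~\ref{lem:reuse} and~\ref{lem:stock}, the earlier lemmas apply to both copies, and the main deque is linearizable. An agent restocks at most four times per round. Its round still has $O(\log p)$ instructions, and the step bound follows as in Lemma~\ref{lem:time}. The stocks need $O(mg)=O(p)$ static cells.

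Only slots numbered at most $\fld{top}$ are accessed. Consider the end of an \op{Apply} that increases $\fld{top}$. The pool holds no items at this time. Each of the first $\fld{top}$ slots is in one of four places.
\begin{itemize}
\item It is in a stock, or is being moved to or from one. There are $O(g)$ such slots per agent.
\item It has been granted but not yet collected. There are at most $g$ such slots per agent.
\item It is a live node of the pool. There are $O(p)$ of these, by Lemma~\ref{lem:live} applied to the empty pool.
\item It is a live node of the main deque. There are at most $2\qm+O(p)$ of these, by the same lemma.
\end{itemize}
Hence $\fld{top}=O(p+\qm)$ after each increase.
\end{proof}

\section{Future Directions}

Our bounds are asymptotic. The two layers of simulation make the constant factors large, and we do not expect the algorithm to compete with practical queues as it stands. An operation also takes $\Theta(\log p)$ steps when it runs alone. It would be useful to have a constant-time fast path that preserves both of our bounds.

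Theorem~\ref{thm:main} needs no operation counters but relies on a collector, while Theorem~\ref{thm:nogc} does the reverse. We do not know whether $O(\log p)$ steps and linear space can be achieved with neither. One could also ask for a queue of capacity $C$ that has $O(\log p)$ step complexity and uses only $C+O(p)$ words, matching the overhead of~\cite{AKKP}.

Finally, the servers never look at what the operations in a rope mean. The same approach may therefore apply to other objects for which a sequential thread can process a whole batch in logarithmic time.

\end{document}
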